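# High-Dimensional Limits of Bayesian Cramér–Rao Bound Estimation with Score-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for score-based estimators of the Bayesian Cramér–Rao bound (CRB) contain a model mismatch term, or assume that it vanishes. We determine how much of this error is unavoidable. The prior is an unknown smooth, strongly log-concave density on $\mathbb R^D$ with condition number $\kappa$, and $N=D^\gamma$ samples are available, where $k<\gamma<k+1$ for an integer $k\ge1$. As $D\to\infty$, the minimax mean square error of the score in its worst direction converges to exactly $(\sqrt{\kappa+k}-\sqrt{1+k})^2$. Score matching with polynomials of degree $k$ attains this limit, so no neural network or other method improves on it. We also find the exact worst-case factor by which the resulting plug-in estimator overstates the Bayesian CRB in denoising. For $\gamma<3/2$, this factor is minimax among all estimators. For every $\gamma$, its excess over one is less than twice the minimax excess. The lower bounds come from a family of priors that asymptotically attains equality in a higher-order Brascamp–Lieb inequality.

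## I. Introduction

The Bayesian CRB is the inverse of a sum of two information matrices, one contributed by the measurements and one by the prior. Scope Crafts, Zhang, and Zhao [1] showed how to estimate it when the prior is known only through $N$ samples in $\mathbb R^D$. They fit a model of the prior score by score matching [2] and average the outer products of the fitted scores. Their bounds for the information matrix [1, Theorems 3 and 8] contain a model mismatch term. Their bounds for the CRB itself [1, Theorems 4 and 9] assume that the mismatch is zero. They list information-theoretic lower bounds and high-dimensional problems among their open directions.

These two directions are linked. A richer model has less mismatch but needs more samples, and in high dimensions the tradeoff leaves an error that no choice of model removes. This paper computes that error for well-conditioned log-concave priors.

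### A. Limits of Score and Information Estimation

The estimator of [1] has been extended to unknown likelihoods [3] and to latent spaces for imaging [4]. In fixed dimension, minimax rates are known for integral functionals of a density and its derivatives [5], and for scores under smoothness or shape constraints [6], [7].

The closest high-dimensional result is due to Baliga [8]. For a class of smooth densities that includes well-conditioned log-concave ones, it shows that squared score error $D/m$, summed over coordinates, costs $\binom{D+m}{m}^{\Theta(1)}$ samples. A companion work described there gives testing lower bounds of the same order. These results anticipate the order $1/\gamma$ of our errors. They leave unspecified constants in the exponent, and so do not determine the risk at a given $\gamma$ or identify an estimator that attains it. A summed error of order $D$ also gives no useful control in the spectral norm used in [1].

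Our upper bound builds on recent work in approximation theory. Under a strongly log-concave measure, polynomials approximate Sobolev functions at the Gaussian rate [9], a result that [8] attributes to Bizeul and Klartag. We need a version that retains the Hessian of the log-density. We derive it from the curvature estimate for tensor fields of Balasubramanian and Kasiviswanathan [10, Lemma 4.1], using a recursion on ratios of norms like the one in [11].

Our lower bounds use random tensor fields, as does [8]. Risk curves with steps at $N=D^k$ are familiar from kernel regression [12]. The square-root gap between fitting a function and estimating its energy appears in [13].

### B. Our Contributions

We prove three results.

1. We give non-asymptotic matrix bounds for the estimator of [1] with a polynomial model, without assuming that the model is well specified (Theorems 1 and 2). The mismatch term is independent of $D$.
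2. We show that the resulting score error is exactly minimax, including its constant, at every non-integer $\gamma>1$ (Theorem 3).
3. We prove a lower bound for arbitrary estimators of the Bayesian CRB (Theorem 4). It matches the upper bound exactly for $\gamma<3/2$, and within a factor of two in relative error beyond that.

Corollary 1 collects the conclusions. The main new ingredient is the family of least favorable priors in Section V.

### C. Organization

Section II fixes notation and lists the results that we cite. Section III defines the problem and the estimator. Section IV proves the upper bounds and Section V the lower bounds. Section VI discusses what remains open. Two technical proofs appear in the appendices.

## II. Background and Preliminaries

### A. Notation

We write $|\cdot|$ for the entrywise Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|_\sigma$ for the spectral norm, and $\preceq$ for the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$, with a sum over tensor indices, and $H^n$ is the corresponding Sobolev space. The polynomials of degree at most $k$ form the space $\mathcal P_k$. The standard Gaussian measure is $\nu$, and $\xi$ is a standard Gaussian variable.

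### B. The Bayesian CRB

For a prior $p=e^{-U}$ with score $s=-\nabla U$, the Bayesian CRB is
$$V_B=(J_P+J_D)^{-1},\qquad J_P=\mathbb E[ss^T]=\mathbb E[\nabla^2U],$$
where $J_D$ is the average Fisher information of the measurements. We treat $J_D$ as known, as it is for linear Gaussian measurements. Our lower bounds concern the denoising problem of [1, Section VI-A], in which $J_D=\lambda I$ and $\lambda\ge0$ is the inverse noise variance.

### C. Score Matching

Score matching minimizes
$$\frac1N\sum_{i=1}^N\Big(\operatorname{tr}\nabla\hat s(x_i)+\tfrac12|\hat s(x_i)|^2\Big)\tag{1}$$
over a model class. Since the CRB is a matrix, we measure the error of a fitted score by the matrix
$$L(\hat s)=\int(\hat s-s)(\hat s-s)^Tp\,dx .$$
Its trace is twice the Fisher divergence used in [1].

### D. Probabilistic Tools

We use four published results. In each, $C$ is a universal constant.

**(T1)** [16, Theorem 7]. If $p$ is log-concave, $f\in\mathcal P_k$, and $q\ge2$, then $\|f\|_{L^q(p)}\le(Cq)^k\|f\|$.

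**(T2)** [17]. If $Z=\sum_iS_i$ is a sum of independent centered symmetric $P\times P$ matrices, then
$$\mathbb E\|Z\|_\sigma^2\le C\log(2P)\,\|\mathbb EZ^2\|_\sigma+C\log^2(2P)\,\mathbb E\max_i\|S_i\|_\sigma^2 .$$

**(T3)** [18, Theorem 5.62]. Let $K$ be the Gram matrix of $M$ independent random unit vectors in $\mathbb R^n$, each with second moment matrix $I/n$, where $2\le M\le n$. Then
$$\mathbb E\|K-I\|_\sigma\le C\Big(\log M\cdot\mathbb E\max_i\sum_{l\ne i}K_{il}^2\Big)^{1/2}.$$

**(T4)** [19]. The centered Gaussian measure of a symmetric convex set does not increase when the set is translated or the covariance is increased.

## III. Problem Formulation and Estimator

Fix $\kappa>1$. We make a single assumption about the prior.

**Assumption III.1 (Bounded Curvature).** The prior is $p=e^{-U}$, with $U\in C^2(\mathbb R^D)$ and $I\preceq\nabla^2U\preceq\kappa I$ everywhere.

Call this class $\mathcal C_D$. Its scores are sub-Gaussian with norm $O(\kappa)$, as the analysis of [1] requires.

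Let $N=\lceil D^\gamma\rceil$ with $\gamma>1$, and let $D\to\infty$. Define $\Lambda^*(\gamma)$ as the infimum of the numbers $\Lambda$ for which some sequence of score estimators satisfies
$$\inf_{p\in\mathcal C_D}\mathbb P\big[\|L(\hat s)\|_\sigma\le\Lambda\big]\to1 .$$
For the denoising problem, define $\rho^*(\gamma)$ as the infimum of the numbers $\rho$ for which some sequence of symmetric matrix estimators satisfies
$$\inf_{p\in\mathcal C_D}\mathbb P\big[\hat V\preceq V_B\preceq\rho\hat V\big]\to1 .$$
Such a $\hat V$ is a valid lower bound on the mean square error, and it loses at most a factor $\rho$ relative to the CRB.

For $k\ge1$, let the vector $\mathbf f(x)$ list a basis of $\mathcal P_k$. Its length is $P=\binom{D+k}{k}$. Set
$$\hat G=\frac1N\sum_i\mathbf f(x_i)\mathbf f(x_i)^T,\qquad \hat M=\frac1N\sum_i\nabla\mathbf f(x_i)\in\mathbb R^{P\times D}.$$
Minimizing (1) over vector fields with components in $\mathcal P_k$, and then forming the plug-in estimator of [1], gives
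$$\hat s=-\hat M^T\hat G^{-1}\mathbf f,\qquad \hat J_P=\hat M^T\hat G^{-1}\hat M,\qquad \hat V_B=(\hat J_P+J_D)^{-1}.\tag{2}$$
These quantities do not depend on the basis.

All our results are expressed through the function
$$\varphi_k(j)=\frac{kj+\kappa}{\kappa+k+1-j}=j-\frac{(j-1)(\kappa-j)}{\kappa+k+1-j},\qquad1\le j\le\kappa .$$
It satisfies $1\le\varphi_k(j)\le j$, and it determines two constants:
$$\Lambda_k=\max_j\big(j-\varphi_k(j)\big)=\big(\sqrt{\kappa+k}-\sqrt{1+k}\big)^2,\tag{3}$$
$$\rho_k=\max_j\frac{j+\lambda}{\varphi_k(j)+\lambda}=1+\frac{(\kappa-1)^2}{\big(\sqrt{(1+\lambda)(\kappa+k)}+\sqrt{(\kappa+\lambda)(1+k)}\big)^2}.\tag{4}$$
To verify these formulas, let $A$ be positive and affine on $[1,\kappa]$, and substitute $j=1+\theta(\kappa-1)$. Then
$$\frac{(\kappa-1)^2A(j)}{(j-1)(\kappa-j)}=\frac{A(1)}{\theta}+\frac{A(\kappa)}{1-\theta},$$
whose minimum is $(\sqrt{A(1)}+\sqrt{A(\kappa)})^2$.

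## IV. Convergence with Polynomial Models

### A. Score Matching Convergence Rate

Let $\delta_a=\partial_aU-\partial_a$ be the adjoint of $\partial_a$ in $L^2(p)$. Since $\partial_a\delta_b-\delta_b\partial_a=U_{ab}$, we have
$$\langle\delta_af,\delta_bg\rangle=\langle\partial_bf,\partial_ag\rangle+\langle U_{ab}f,g\rangle .\tag{5}$$
This extends from test functions to $H^1$ because $\nabla^2U$ is bounded. For a tensor field $T$, write $\delta T=\sum_a\delta_aT_{a\cdots}$.

**Lemma 1.** *For $p\in\mathcal C_D$, $k\ge1$, and $f\in H^1$,*
$$\min_{q\in\mathcal P_k}\|f-q\|^2\le\mathbb E\big[\nabla f^T(\nabla^2U+kI)^{-1}\nabla f\big].$$

*Proof.* See Appendix A. ∎

For $k=0$ this is the Brascamp–Lieb inequality [15]. Replacing $\nabla^2U$ by $I$ gives the inequality of [9].

Let $s_k$ be the componentwise projection of $s$ onto $\mathcal P_k$, and let $J_k=\mathbb E[s_ks_k^T]$. This is the matrix form of the classical moment approximation to the Fisher information [14].

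**Lemma 2.** *For $p\in\mathcal C_D$ and $k\ge1$, we have $I\preceq\varphi_k(J_P)\preceq J_k\preceq J_P$.*

*Proof.* Only the middle inequality needs an argument. Put $B=\nabla^2U+kI$, and apply Lemma 1 to $f=u^T\nabla U+(ku-w)^Tx$. Its gradient is $Bu-w$, and its linear part lies in $\mathcal P_k$. Hence
$$u^T(J_P-J_k)u\le u^T(J_P+kI)u-2u^Tw+w^T\mathbb E[B^{-1}]w .$$
Minimizing over $w$ gives $J_k+kI\succeq(\mathbb EB^{-1})^{-1}$. On $[1,\kappa]$, the convex function $1/(j+k)$ lies below its chord,
$$\frac{\kappa+k+1-j}{(1+k)(\kappa+k)}=\frac1{\varphi_k(j)+k}.$$
The chord is affine and $\mathbb E\nabla^2U=J_P$, so $\mathbb EB^{-1}\preceq(\varphi_k(J_P)+kI)^{-1}$. The claim follows. ∎

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $p\in\mathcal C_D$, $k\ge1$, $N\ge3$, and $0<\epsilon<1$, and suppose that*
$$\eta:=\sqrt{\frac{(C\log N)^{2k+1}\kappa P}{\epsilon N}}\le\frac15 .$$
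*Then, with probability at least $1-\epsilon$, the estimators (2) satisfy*
$$(1-3\eta)J_k\preceq\hat J_P\preceq(1+4\eta)J_k,\qquad L(\hat s)\preceq J_P-J_k+7\eta^2J_k .\tag{6}$$
*In particular, $\|L(\hat s)\|_\sigma\le\Lambda_k+7\kappa\eta^2$.*

*Proof.* Take $\mathbf f$ orthonormal in $L^2(p)$, and let $M=\mathbb E\nabla\mathbf f=-\mathbb E[\mathbf fs^T]$. Then $s_k=-M^T\mathbf f$ and $J_k=M^TM$.

Every $f\in\mathcal P_k$ satisfies $\|\nabla f\|^2\le\kappa k\|f\|^2$. Indeed, (5) and induction on the degree give
$$\|\nabla f\|^2=\langle f,\delta\nabla f\rangle\le\|f\|\big(\|\nabla^2f\|^2+\kappa\|\nabla f\|^2\big)^{1/2}\le\sqrt{\kappa k}\,\|f\|\,\|\nabla f\| .$$
Therefore $\mathbb E|\hat M-M|^2\le\kappa kP/N$.

By (T1), $\||\mathbf f|^2\|_{L^q}\le P(Cq)^{2k}$ for $q\ge2$, and $\|\mathbb E[|\mathbf f|^2\mathbf f\mathbf f^T]\|_\sigma\le C^kP$. Taking $q=2\log N$ gives
$$\big(\mathbb E\max_i|\mathbf f(x_i)|^4\big)^{1/2}\le N^{1/q}\||\mathbf f|^2\|_{L^q}\le P(C\log N)^{2k}.$$
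We now apply (T2) to $\hat G-I$, noting that $P\le N$, and use Markov's inequality. If the constant in $\eta$ is large enough, then with probability at least $1-\epsilon$,
$$\|\hat G-I\|_\sigma\le\eta,\qquad\|\hat M-M\|_\sigma\le\eta .$$

Lemma 2 gives $|Mu|\ge|u|$ for every $u$. Hence $u^T\hat J_Pu/|Mu|^2$ lies between $(1-\eta)^2/(1+\eta)$ and $(1+\eta)^2/(1-\eta)$, which proves the first part of (6). By orthogonality,
$$u^TL(\hat s)u=u^T(J_P-J_k)u+|(\hat G^{-1}\hat M-M)u|^2 .$$
The last norm is at most $2\eta|Mu|/(1-\eta)$, which proves the second part. The final claim follows from Lemma 2 and (3). ∎

### B. Bayesian CRB Bounds

**Theorem 2.** *On the event of Theorem 1, simultaneously for all $J_D\succeq\lambda I$,*
$$\frac{1-3\eta}{\rho_k}\,\hat V_B\preceq V_B\preceq(1+4\eta)\,\hat V_B .$$

*Proof.* Lemma 2 and (4) give $J_P+\lambda I\preceq\rho_k(J_k+\lambda I)$. Since $J_D-\lambda I\succeq0$ and $\rho_k\ge1$,
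$$J_k+J_D\preceq J_P+J_D\preceq\rho_k(J_k+J_D).$$
Combine this with (6) and invert. ∎

**Remark 1.** The mismatch term in [1, Theorem 3] includes $\sqrt{\operatorname{tr}J_P}$ times the square root of the Fisher divergence, and $\operatorname{tr}J_P\ge D$. Here it is replaced by a constant. In addition, the model has order $D^{k+1}$ parameters, but $D^k$ samples suffice up to logarithms.

## V. Lower Bounds for Arbitrary Estimators

Throughout this section $k$, $\kappa$, and $j\in(1,\kappa)$ are fixed, and implicit constants may depend on them. We construct priors that have information $j$ in one direction but appear to have only $\varphi_k(j)$.

### A. Least Favorable Priors

Set
$$m=k+1,\quad a=\sqrt{j-1},\quad b=\sqrt{(\kappa-j)/m},\quad c=b^2/j,\quad j_0=\varphi_k(j),$$
and define
$$Q(t,g)=\tfrac12t^2+\tfrac12(at-bg)^2=\tfrac j2\big(t-\tfrac{ab}{j}g\big)^2+\tfrac c2g^2 .$$
Under the bivariate Gaussian density proportional to $e^{-Q(t,g)-g^2/2}$, the variable $t$ has precision $1+a^2/(1+b^2)=j_0$. Consequently,
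$$\frac1{j_0}=\frac1j+\frac{(ab/j)^2}{1+c},\qquad\operatorname{Var}(jt-abg\mid t)=\frac{a^2b^2}{1+b^2}=j-j_0 .\tag{7}$$

We replace $g$ by a random function of the other coordinates. Let $d=\lfloor D/(m+1)\rfloor$ and write $x=(v,z)$. Here $z=(z^1,\dots,z^m)$ has $m$ blocks in $\mathbb R^d$, and $v$ has dimension $d'=D-md\ge d$. For a tensor $W\in\mathbb R^{d^m}$, put
$$\phi(z)=\frac{z^1}{|z^1|}\otimes\cdots\otimes\frac{z^m}{|z^m|},\qquad F(z)=W\cdot\phi(z).$$
Then $|\phi|=1$ and $\int\phi\phi^Td\nu=d^{-m}I$. For a unit vector $u\in\mathbb R^{d'}$, write $t=u^Tv$ and $v_\perp=v-tu$. Define the idealized densities
$$q_{W,u}\propto\exp\Big(-\tfrac{j_0}2|v_\perp|^2-\tfrac12|z|^2-Q(t,F(z))\Big),$$
$$q_W\propto\exp\Big(-\tfrac{j_0}2|v|^2-\tfrac12|z|^2-\tfrac c2F(z)^2\Big).$$
Both have $z$-marginal $e^{-cF^2/2}\nu/Z_W$, where $Z_W=\int e^{-cF^2/2}d\nu$.

The choice of $b$ reflects the fact that $|\nabla F|^2$ is typically close to $m$. The term $\frac12(at-bF)^2$ then contributes curvature $a^2+mb^2=\kappa-1$, which is all that Assumption III.1 allows.

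We draw $W$ from the distribution $\pi(dW)\propto Z_W^N\,\nu(dW)$. The factor $Z_W^N$ cancels the normalizing constants in the likelihood of $N$ samples. With $\phi_i=\phi(z_i)$, both idealized models therefore give
$$W\mid z_1,\dots,z_N\ \sim\ \mathcal N\Big(0,\big(I+c\textstyle\sum_i\phi_i\phi_i^T\big)^{-1}\Big).\tag{8}$$

The idealized densities violate the curvature bounds on a small set. The next lemma repairs them.

**Lemma 3.** *There are sets $\mathcal W_D$ with $\pi(\mathcal W_D)\to1$, and smooth densities $p_W$ and $p_{W,u}$, such that the following hold uniformly over $W\in\mathcal W_D$ and $u$.*

*(a) The Hessians of $-\log p_W$ and $-\log p_{W,u}$ lie between $(1-o(1))I$ and $(\kappa+o(1))I$ everywhere.*

*(b) We have $Z_W\ge e^{-c}$. Both $\mathrm{TV}(p_W,q_W)$ and $\mathrm{TV}(p_{W,u},q_{W,u})$ are $O(d^{-2m})$.*

*(c) Under $p_W$, every vector in the $v$-block is an eigenvector of $J_P$ with eigenvalue $j_0$. Under $p_{W,u}$, the vector $u$ is an eigenvector with eigenvalue $j-o(1)$, and $u^Ts=-(jt-abF(z))$ outside a set of probability $o(1)$.*

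*Proof.* See Appendix B. ∎

The $o(1)$ terms in (a) cause no loss. We can run the construction with a fixed $\kappa'\in(j,\kappa)$ and dilate $x$ by a deterministic factor tending to one. This places the priors in $\mathcal C_D$ and multiplies $J_P$ and $L$ by $1+o(1)$. The theorems below have positive slack and their constants are continuous in $\kappa$, so it suffices to take $\kappa'$ close to $\kappa$. We suppress this step.

By (b), when $N=O(d^m)$, we may also draw the samples from the idealized densities. This changes probabilities by $o(1)$.

### B. Score Estimation Lower Bound

**Theorem 3.** *Let $k\ge1$, $j\in(1,\kappa)$, $\varepsilon>0$, and $N=o(D^{k+1})$. For every sequence of score estimators, there are priors $p\in\mathcal C_D$ and unit vectors $u$ such that*
$$\mathbb P\big[u^TL(\hat s)u\ge j-\varphi_k(j)-\varepsilon\big]\to1 .$$
*For large $D$, the vector $u$ is an eigenvector of $J_P$ with eigenvalue within $\varepsilon$ of $j$.*

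*Proof.* Fix $u$, draw $W\sim\pi$, and draw the data from $q_{W,u}$. Let $\Pi$ project onto the span of $\phi_1,\dots,\phi_N$. The posterior of $W$ is proportional to
$$\exp\Big(-\tfrac12|W|^2-\tfrac12\sum_i(at_i-bW\cdot\phi_i)^2\Big).$$
It is Gaussian, with mean $\bar W=\Pi\bar W$ and covariance $I-B$, where $0\preceq B\preceq\Pi$. By Jensen's inequality and (8), $\mathbb E|\bar W|^2\le\mathbb E|\Pi W|^2\le N$.

Let $z,z'\sim\nu$ be fresh independent points. Then
$$\mathbb E(\bar W\cdot\phi(z))^2\le\frac N{d^m},\qquad\mathbb E[\phi(z)^TB\phi(z)]\le\frac N{d^m},\qquad\mathbb E(\phi(z)\cdot\phi(z'))^2=\frac1{d^m}.$$
All three tend to zero. Thus the conditional law of $(F(z),F(z'))$, given the data and $z,z'$, tends to $\mathcal N(0,I_2)$ in expected total variation.

It follows that for any uniformly bounded functions $\Psi(z,g)$, which may depend on the data,
$$\int\Psi(z,F(z))\,d\nu-\int\mathbb E_\xi\Psi(z,\xi)\,d\nu\to0\quad\text{in mean square}.\tag{9}$$
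To see this, write the square as a double integral over $z,z'$. Its integrand has conditional mean zero when $(F(z),F(z'))$ is replaced by an $\mathcal N(0,I_2)$ vector. One consequence of (9) is that $Z_W\to Z_0:=\mathbb Ee^{-c\xi^2/2}$ in probability.

Fix $R>0$ and take
$$\Psi(z,g)=e^{-cg^2/2}\,\mathbb E_v\min\big\{(u^T\hat s(v,z)+jt-abg)^2,\,R\big\},$$
where $t\sim\mathcal N(abg/j,1/j)$, and $v_\perp$ is an independent centered Gaussian vector with precision $j_0$. By Lemma 3(b) and (c), for $W\in\mathcal W_D$ the error under $p_{W,u}$ satisfies
$$u^TL(\hat s)u\ge Z_W^{-1}\int\Psi(z,F(z))\,d\nu-o(1).$$

For each $z$, the ratio $\mathbb E_\xi\Psi(z,\xi)/Z_0$ is the truncated error of predicting $jt-abg$ from $v$ in the bivariate Gaussian model. By (7) and (T4), it is at least $\mathbb E\min\{(j-j_0)\xi^2,R\}$. Choose $R$ so that this exceeds $j-j_0-\varepsilon/2$.

By (9), the claimed event has probability tending to one on average over $W$. It therefore does so along some sequence $W\in\mathcal W_D$. Lemma 3(c) gives the statement about the eigenvalue. ∎

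**Remark 2.** Apply Theorem 3 to the estimator (2) with $N=\lceil D^{k+1/2}\rceil$, and compare with (6). The resulting priors satisfy $u^TJ_ku\le\varphi_k(j)+2\varepsilon+o(1)$. Hence Lemma 2 is sharp for every $k$, $\kappa$, and $j$. Since $u^T\hat V_Bu\ge(u^T\hat J_Pu+\lambda)^{-1}$, the worst-case factor by which $\hat V_B$ overstates the denoising CRB tends to exactly $\rho_k$ whenever $D\to\infty$ and the estimation error in (6) vanishes.

### C. Bayesian CRB Lower Bound

An estimator of the CRB need not learn the score, so this bound requires a separate argument. We now hide the direction $u$ as well as the tensor $W$.

**Lemma 4.** *Let $N=o(D^{(k+2)/2})$. Draw $W\sim\pi$ and, independently, $u$ uniformly from the unit sphere. Then*
$$\mathrm{TV}\big(\mathbb E\,q_W^{\otimes N},\ \mathbb E\,q_{W,u}^{\otimes N}\big)\to0 .$$

*Proof.* We may assume $N\to\infty$. The points $z_1,\dots,z_N$ have the same law under both mixtures. Let $K$ be the Gram matrix of the $\phi_i$. We first show that, in probability,
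$$\|K-I\|_\sigma\to0,\qquad|K-I|^2/d\to0 .\tag{10}$$

For $W\in\mathcal W_D$, generate the $z_i$ by rejection sampling from $\nu$, accepting a point with probability $e^{-cF^2/2}$. Since $Z_W\ge e^{-c}$, a total of $M=\lceil2e^cN\rceil$ proposals suffices with probability $1-o(1)$. In that case $K$ is a principal submatrix of the Gram matrix $\tilde K$ of all the proposals.

Given proposal $i$, the variables $\tilde K_{il}^2$ for $l\ne i$ are independent. They have mean $d^{-m}$ and second moment at most $3^md^{-2m}$. Hence $\mathbb E|\tilde K-I|^2\le M^2/d^m=o(d)$. Bounding the largest deviation of a row sum by the Euclidean norm of all the deviations also gives
$$\mathbb E\max_i\sum_{l\ne i}\tilde K_{il}^2\le(1+3^{m/2})M/d^m .$$
Since $m\ge2$, we have $M\log M/d^m\to0$. Now (T3) completes the proof of (10).

Condition on the $z_i$. By (8), the vector $(F(z_i))_i$ is centered Gaussian with covariance $K(I+cK)^{-1}$. Under the second mixture, (7) then shows that $\sqrt{j_0}\,(t_i)_i$ is centered Gaussian with covariance $I+\Delta$, where
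$$\Delta=(1-j_0/j)(K-I)(I+cK)^{-1}.$$
By (10), we may assume that $\|\Delta\|_\sigma\le1/2$ and $|\Delta|^2=o(d)$.

Form the matrix with rows $\sqrt{j_0}\,v_i^T$. Multiply it on the left by an orthogonal matrix that diagonalizes $\Delta$, and let $\mu_i$ be the eigenvalues of $\Delta$. Under the first mixture, the rows are independent $\mathcal N(0,I)$ vectors. Under the second, given $u$, they are independent $\mathcal N(0,I+\mu_iuu^T)$ vectors.

Let $u'$ be an independent copy of $u$. The standard second-moment calculation for spiked Gaussians gives
$$1+\chi^2=\mathbb E\prod_i\big(1-\mu_i^2(u^Tu')^2\big)^{-1/2}\le\mathbb Ee^{|\Delta|^2(u^Tu')^2}\le\Big(1-\frac{2|\Delta|^2}{d'}\Big)^{-1/2}\to1 .$$
The last inequality holds because the even moments of $\sqrt{d'}\,u^Tu'$ are at most those of $\xi$. Thus the conditional total variation tends to zero in probability, and so does its mean. ∎

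**Theorem 4.** *Let $k\ge1$, $J_D=\lambda I$, $N=o(D^{(k+2)/2})$, and $\rho<\rho_k$. Every sequence of estimators satisfies*
$$\limsup_{D\to\infty}\ \inf_{p\in\mathcal C_D}\mathbb P\big[\hat V\preceq V_B\preceq\rho\hat V\big]\le\frac12 .$$
*The same bound holds for the event $\|\hat V-V_B\|_\sigma\le r$ whenever*
$$r<\frac12\max_j\Big(\frac1{\varphi_k(j)+\lambda}-\frac1{j+\lambda}\Big).$$

*Proof.* We may assume $\rho\ge1$. Let $j$ attain the maximum in (4). Let $\beta(V)$ denote the smallest eigenvalue of the $v$-block of $V$. By Lemma 3(c),
$$\beta(V_B)=\frac1{j_0+\lambda}\ \text{ under }p_W,\qquad\beta(V_B)\le\frac1{j+\lambda}+o(1)\ \text{ under }p_{W,u}.$$

A successful estimate has $\beta(\hat V)\ge1/(\rho(j_0+\lambda))$ in the first case and $\beta(\hat V)\le1/(j+\lambda)+o(1)$ in the second. These ranges are disjoint for large $D$. By Lemmas 3(b) and 4, the two average success probabilities sum to at most $1+o(1)$.

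For the second claim, choose $j$ to attain the maximum in the condition on $r$, and use $|\beta(\hat V)-\beta(V_B)|\le\|\hat V-V_B\|_\sigma$. ∎

We can now state the limits in full.

**Corollary 1.** *For every non-integer $\gamma>1$, with $k=\lfloor\gamma\rfloor$,*
$$\Lambda^*(\gamma)=\big(\sqrt{\kappa+k}-\sqrt{1+k}\big)^2,\qquad\rho_{\lfloor2\gamma\rfloor-1}\le\rho^*(\gamma)\le\rho_k .$$
*In particular, $\rho^*(\gamma)=\rho_1$ for $1<\gamma<3/2$, and $\rho_k-1<2(\rho^*(\gamma)-1)$ for all such $\gamma$, including $\gamma\ge3/2$.*

*Proof.* Since $\gamma>k$, we can let both $\epsilon$ and $\eta$ tend to zero in Theorems 1 and 2. The upper bounds follow, with $\hat V=(1-3\eta)\hat V_B/\rho_k$.

For the lower bounds, apply Theorem 3 with $j$ attaining (3), and Theorem 4 with degree $k'=\lfloor2\gamma\rfloor-1$. Finally, $k\le k'\le2k$, so (4) gives
$$\frac{\rho_k-1}{\rho_{k'}-1}\le\frac{k'+1}{k+1}<2 .$$
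∎

**Remark 3.** For $k=1$, the matrix $\hat J_P$ is the inverse sample covariance. A Gaussian fit is therefore minimax for the score throughout $1<\gamma<2$. After rescaling, it is minimax for the CRB throughout $1<\gamma<3/2$. The remaining error can be large: for $\kappa=100$ and $\lambda=1$, formula (4) gives $\rho_1\approx13.1$, $\rho_2\approx10.8$, and $\rho_3\approx9.3$.

**Remark 4.** As $k\to\infty$, we have $\rho_k-1\sim c_*/k$, where $c_*=(\sqrt{\kappa+\lambda}-\sqrt{1+\lambda})^2$. Estimating the CRB within a factor $1+\varepsilon$ thus takes polynomially many samples. As $\varepsilon\to0$, the optimal exponent of $D$ lies between $(\frac12-o(1))c_*/\varepsilon$ and $(1+o(1))c_*/\varepsilon$.

## VI. Conclusions and Future Directions

The well-specification assumption in the CRB guarantees of [1] cannot be dropped, even for smooth, strongly log-concave priors. At every polynomial sample size, a positive error remains for all estimators. For the score, we have computed this error exactly and shown that polynomial score matching attains it. For the CRB, the rescaled estimator of [1] is exactly minimax when $1<\gamma<3/2$.

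We have not determined $\rho^*(\gamma)$ exactly for $\gamma\ge3/2$. The remaining factor, which is less than two, depends on whether the information in high-degree components of the score can be estimated without learning them. Our lower bounds are also asymptotic in $D$ with $k$ fixed. Sharp constants for growing $k$, and for the trace of the CRB, remain open.

## Appendix A: Proofs for Section IV

Test functions are dense in each $H^n$. We use the Poincaré inequality $\operatorname{Var}g\le\|\nabla g\|^2$ [15]. It implies that if $\nabla^ng\in L^2(p)$, then $g\in H^n$. Moreover, subtracting a polynomial of degree less than $n$ makes all the lower derivatives of $g$ centered, and then
$$\|\nabla^ig\|\le\|\nabla^ng\|\qquad(i<n).\tag{11}$$
Thus $\mathcal G_n=\{\nabla^ng:g\in H^n\}$ is closed in $L^2(p)$.

The next lemma is a weak form of the curvature estimate of [10, Lemma 4.1]. We include a proof, which follows the $L^2$ method of [20], because we need it for fields that are not known in advance to be differentiable.

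**Lemma 5.** *Let $n\ge0$ and $T\in\mathcal G_{n+1}$. Suppose that $|\langle T,\nabla^{n+1}h\rangle|\le M\|\nabla^nh\|$ for all $h\in H^{n+1}$. Then $T\in H^1$ and $\|\nabla T\|^2+\|T\|^2\le M^2$.*

*Proof.* **Step 1: the case $T\in H^1$.** Put $A=\nabla^2U-I\succeq0$ and $S=\delta T$. The tensor $\nabla T$ is symmetric, so (5) gives
$$\|S\|^2=\|\nabla T\|^2+\|T\|^2+\langle T,AT\rangle,\tag{12}$$
where $A$ acts on the first index. By hypothesis, the projection of $S$ onto $\mathcal G_n$ has norm at most $M$. It therefore suffices to prove
$$\operatorname{dist}(S,\mathcal G_n)^2\le\langle T,AT\rangle .\tag{13}$$
This is trivial for $n=0$, so let $n\ge1$.

Let $\mathcal K$ consist of the tensors $\omega_{ab\alpha}$ that are antisymmetric in $a,b$ and symmetric in the $n-1$ indices $\alpha$. For $n\ge2$, we also require
$$\omega_{abc\alpha'}+\omega_{bca\alpha'}+\omega_{cab\alpha'}=0 .$$
For symmetric fields $S'$ of order $n$ and $\mathcal K$-valued fields $\omega$, define
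$$(\mathsf dS')_{ab\alpha}=\tfrac12(\partial_aS'_{b\alpha}-\partial_bS'_{a\alpha}),\qquad(\mathsf d'\omega)_{abc\alpha}=\partial_a\omega_{bc\alpha}+\partial_b\omega_{ca\alpha}+\partial_c\omega_{ab\alpha}.$$
Then $\mathsf dS'$ is $\mathcal K$-valued and $\mathsf d'\mathsf d=0$. Integrating a curl-free symmetric field $n$ times shows that the distributional kernel of $\mathsf d$ in $L^2(p)$ is $\mathcal G_n$.

Let $\sigma_a\omega$ be the symmetrization of $\omega_{a\cdots}$ over its $n$ free indices. The formal adjoint of $\mathsf d$ is $\mathsf d^*\omega=\sum_a\delta_a\sigma_a\omega$.

If a tensor $Y$ is symmetric in its last $n-1$ indices, its symmetrization has squared norm
$$|Y|^2-\frac{n-1}{2n}\sum_{b,c,\alpha'}(Y_{bc\alpha'}-Y_{cb\alpha'})^2 .$$
Polarizing and using the cyclic identity gives, for $\omega,\omega'\in\mathcal K$,
$$\sigma_a\omega\cdot\sigma_e\omega'=\sum_{b,\alpha}\omega_{ab\alpha}\omega'_{eb\alpha}-\frac{n-1}{2n}\sum_{b,c,\alpha'}\omega_{bca\alpha'}\omega'_{bce\alpha'} .$$
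The second sum is absent when $n=1$.

Apply this identity to the pair $(\partial_e\omega,\partial_a\omega)$ and sum over $a,e$. The first sum becomes $\frac12|\nabla\omega|^2-\frac16|\mathsf d'\omega|^2$. The second is at most $|\nabla\omega|^2$ by Cauchy–Schwarz. Together with (5), this gives, for test fields,
$$\sum_{a,e}\langle A_{ae}\sigma_a\omega,\sigma_e\omega\rangle\le\|\mathsf d^*\omega\|^2+\tfrac16\|\mathsf d'\omega\|^2 .\tag{14}$$
Both operators have constant leading coefficients and locally bounded lower-order coefficients. Cutoff and mollification therefore extend (14) to every $\omega\in L^2(p)$ with $\mathsf d^*\omega,\mathsf d'\omega\in L^2(p)$.

Next, in the sense of distributions,
$$\partial_aS_{b\alpha}=\sum_e\delta_e\partial_aT_{eb\alpha}+T_{ab\alpha}+\sum_eA_{ae}T_{eb\alpha}.$$
The first two terms are symmetric in $a,b$. Hence $\mathsf dS\in L^2(p)$, and
$$\langle\mathsf dS,\omega\rangle=\sum_{a,e}\langle A_{ae}T_{e\cdots},\sigma_a\omega\rangle .$$

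Let $\omega$ be a test field, and let $\omega_1$ be its projection onto the closed space of $\mathcal K$-valued fields annihilated by $\mathsf d'$. Since $\mathsf d'\mathsf d=0$, we have $\mathsf d^*\omega_1=\mathsf d^*\omega$ and $\langle\mathsf dS,\omega\rangle=\langle\mathsf dS,\omega_1\rangle$. Cauchy–Schwarz and (14) give
$$|\langle S,\mathsf d^*\omega\rangle|=|\langle\mathsf dS,\omega_1\rangle|\le\langle T,AT\rangle^{1/2}\|\mathsf d^*\omega\| .$$
The fields $\mathsf d^*\omega$ are dense in the orthogonal complement of $\mathcal G_n$ among symmetric fields. This proves (13).

**Step 2: regularity.** Write $T=\nabla^{n+1}g$. Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is a test function equal to one near the origin. Put $T_R=\nabla^{n+1}(\chi_Rg)$. By the product rule, $T_R-\chi_RT$ has $H^1$ norm $O(1/R)$, so (5) gives $\|\delta(T_R-\chi_RT)\|=O(1/R)$.

For $h$ normalized as in (11), the product rule also gives
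$$\|\nabla^i(\chi_Rh)-\chi_R\nabla^ih\|=O(1/R)\,\|\nabla^nh\|,\qquad i=n,\ n+1 .$$
Applying the hypothesis to $\chi_Rh$ now shows that $T_R$ satisfies it with constant $M+O(1/R)$.

Let $D_\tau$ be a difference quotient in a coordinate direction, and test $T_R$ against $h=D_{-\tau}D_\tau(\chi_Rg)$. On compact sets, $p$ is Lipschitz and bounded below. Summation by parts therefore yields
$$\|D_\tau T_R\|_{L^2(dx)}^2\le C_R\|D_\tau T_R\|_{L^2(dx)}$$
uniformly for small $\tau$. Hence $T_R\in H^1$, and Step 1 applies to it. Since $T_R\to T$ in $L^2(p)$, weak compactness completes the proof. ∎

*Proof of Lemma 1.* Let $r$ be the residual of $f$ after projection onto $\mathcal P_k$, and assume $r\ne0$. For $0\le n\le k+1$, (11) gives $|\langle r,h\rangle|\le\|r\|\,\|\nabla^nh\|$. By the Riesz theorem, there is a nonzero $T_n\in\mathcal G_n$ such that
$$\langle r,h\rangle=\langle T_n,\nabla^nh\rangle\qquad(h\in H^n).$$
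Write $e_n=\|T_n\|^2$. Lemma 5 shows that $T_n\in H^1$ and
$$e_{n-1}\ge\|\nabla T_n\|^2+e_n\qquad(1\le n\le k+1).$$

For $1\le n\le k$, write $T_n=\nabla^ng$. Then $e_n=\langle r,g\rangle=\langle T_{n+1},\nabla T_n\rangle$, so $\|\nabla T_n\|^2\ge e_n^2/e_{n+1}$. It follows that
$$\frac{e_{n-1}}{e_n}\ge1+\frac{e_n}{e_{n+1}}\quad(1\le n\le k),\qquad\frac{e_k}{e_{k+1}}\ge1 .$$
Hence $e_1/e_2\ge k$, and so $\|\nabla T_1\|^2\ge k\|T_1\|^2$.

Since $r=\delta T_1$, (12) gives $\|r\|^2\ge\langle T_1,(\nabla^2U+kI)T_1\rangle$. By Cauchy–Schwarz,
$$\|r\|^2=\langle T_1,\nabla f\rangle\le\|r\|\,\big\langle\nabla f,(\nabla^2U+kI)^{-1}\nabla f\big\rangle^{1/2}.$$
Dividing by $\|r\|$ proves the lemma. ∎

## Appendix B: Proofs for Section V

*Proof of Lemma 3.* **Step 1: typical tensors.** Put $\ell=\log d$. Let $S_W$ be the set of $z$ such that
$$\max_i\big||z^i|^2/d-1\big|\le\ell^{-2},\qquad|F(z)|\le\ell^{2/3},\qquad|\nabla F(z)|^2\le m+1/\ell .$$
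Let $\mathcal W_D$ consist of the tensors that satisfy
$$|W|^2\le2d^m,\qquad\sup_{|w_1|=\dots=|w_m|=1}|W\cdot(w_1\otimes\cdots\otimes w_m)|\le C_m\sqrt d,\qquad\nu(S_W^c)\le d^{-2m}.\tag{15}$$

Suppose first that $W$ is standard Gaussian. The first condition holds with probability $1-o(1)$. So does the second, for large $C_m$, by a union bound over $1/(2m)$-nets of the spheres.

For fixed $z$, the value $F(z)$ is standard Gaussian, and each $|z^i|^2|\nabla_{z^i}F|^2$ has the $\chi^2_{d-1}$ distribution. Thus, if $z$ satisfies the first condition defining $S_W$, the other two fail with probability smaller than any power of $1/d$.

The events just considered are symmetric and convex in $W$. By (8), $\pi$ is a mixture of centered Gaussians with covariance at most $I$. By (T4), the same probability bounds therefore hold under $\pi$. The first condition defining $S_W$ also fails with $\nu$-probability smaller than any power of $1/d$. Fubini's theorem and Markov's inequality now give the third condition in (15) with probability $1-o(1)$. Hence $\pi(\mathcal W_D)\to1$.

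**Step 2: smoothing the field.** Fix $W\in\mathcal W_D$, and consider the region where $1/2\le|z^i|^2/d\le2$ for all $i$. There, the $r$th derivative of $z^i/|z^i|$ has operator norm $O(d^{-r/2})$. The second condition in (15) then bounds the norm of $\nabla^rF$, as a multilinear form, by $O(d^{(1-r)/2})$ for $r=1,2,3$.

Choose a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Choose a smooth odd function $\psi$ that equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le\psi'\le1$. Define
$$\chi(z)=\chi_0\big(\ell(|\nabla F|^2-m)\big)\prod_{i=1}^m\chi_0\big(8(|z^i|^2/d-1)^2\big),\qquad h=\chi\,\ell^2\psi(F/\ell^2).$$
Both functions are smooth when extended by zero outside the region above. Moreover, $h=F$ on $S_W$.

The derivative bounds give $|\nabla\chi|=O(\ell/\sqrt d)$ and $\|\nabla^2\chi\|_\sigma=O(\ell^2/d)$. Also, $|\nabla F|^2\le m+2/\ell$ wherever $\chi\ne0$. The product rule therefore gives, everywhere,
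$$|\nabla h|^2\le m+O(1/\ell),\qquad\|\nabla^2h\|_\sigma=O(\ell^{-2}).\tag{16}$$

**Step 3: the priors.** Let $\Gamma(y)=\int_0^y\ell\,\psi(r/\ell)\,dr$. Then $\Gamma\ge0$, $|\Gamma'|=O(\ell)$, and $0\le\Gamma''\le1$. Also, $\Gamma(y)=y^2/2$ for $|y|\le\ell$. Define $p_{W,u}\propto e^{-U_1}$ and $p_W\propto e^{-U_0}$, where
$$U_1=\tfrac{j_0}2|v_\perp|^2+\tfrac12t^2+\tfrac12|z|^2+\Gamma(at-bh(z)),$$
$$U_0=\tfrac{j_0}2|v|^2+\tfrac12|z|^2+\Gamma(\sqrt c\,h(z)).$$

To prove (a), note that the Hessian of $U_1$ is $j_0I$ in $v_\perp$. In $(t,z)$ it equals
$$I+\Gamma''\,ww^T-b\,\Gamma'\,\nabla^2h,\qquad w=(a,-b\nabla h).$$
By (16), $|w|^2\le\kappa-1+O(1/\ell)$, and the last term has norm $O(1/\ell)$. This proves (a) for $U_1$. The same argument applies to $U_0$, because $cm\le\kappa-1$.

For (b), Jensen's inequality gives $Z_W\ge\exp(-c|W|^2/(2d^m))\ge e^{-c}$. Let $\nu_1$ be the Gaussian measure defined by the quadratic terms of $U_1$. Before normalization, $q_{W,u}$ and $p_{W,u}$ have densities $e^{-(at-bF)^2/2}$ and $e^{-\Gamma(at-bh)}$ with respect to $\nu_1$. Both take values in $[0,1]$, and the first has integral $Z_W/\sqrt j$.

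For large $d$, these two densities agree on the set
$$\{z\in S_W,\ |t|\le\ell^{2/3}\},\tag{17}$$
whose complement has $\nu_1$-measure $O(d^{-2m})$. The total variation bound follows. The comparison of $p_W$ with $q_W$ is the same.

For (c), the vector $v$ is independent of $z$ under $p_W$ and is Gaussian with precision $j_0$. This gives the first claim. Under $p_{W,u}$, the set (17) has probability $1-o(1)$. On that set $\partial_tU_1=jt-abF$ and $\Gamma''=1$. Hence
$$u^TJ_Pu=1+a^2\,\mathbb E\Gamma''=j-o(1).$$

It remains to check that $u$ is an eigenvector. The $v_\perp$-component of $J_Pu$ is zero, and its $z^i$-component is $-ab\,\mathbb E[\Gamma''\nabla_{z^i}h]$. Since $m\ge2$, we can reverse the signs of $z^i$ and of one other block. This preserves $h$ and $p_{W,u}$, and it reverses $\nabla_{z^i}h$. The expectation is therefore zero. ∎
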